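# All facets of the cut polytope whose support has treewidth at most four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Sørensen gave a separation algorithm for a class of valid inequalities for the cut polytope that contains the odd bicycle wheel and 2-circulant inequalities. The supports of both families have treewidth four, the smallest value at which triangle inequalities no longer suffice. We ask what other facets such graphs carry. We first give complete linear descriptions of the cut polytopes of bicycle wheels and of squares of odd cycles, and deduce that the algorithm misses nothing on these graphs. We then determine all facets of the cut polytope of a 4-tree, and all facets of the cut polytope of a complete graph whose support has treewidth at most four. Apart from the triangle and pentagonal inequalities, they arise by gluing five kinds of five-node blocks along a tree. The results also give all facets of the Boolean quadric polytope of a 3-tree.

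*Keywords:* Max-cut problem; Zero–one quadratic programming; Polyhedral combinatorics; Treewidth

## 1. Introduction

Cutting-plane methods for the max-cut problem and for zero–one quadratic programming rely on facets of the *cut* and *Boolean quadric* polytopes [1–3]. Many families of facets are known, but few can be separated efficiently. Two exceptions are the *odd bicycle wheel* inequalities [1] and the *2-circulant* inequalities [4]. Letchford and Sørensen [5] used $\{0,\frac12\}$-cuts [6] to separate over a class containing both in $\mathcal O(n^5)$ time.

The supports of both families have treewidth four, whereas the only facets with support of smaller treewidth are the triangle inequalities. In this paper, we ask whether the two families are all that one finds at this level. The question has two readings, and we answer both.

On bicycle wheels and 2-circulants themselves, the triangle inequalities and the inequalities of [5] imply every valid inequality (Theorems 1 and 2).

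Among all graphs of treewidth four there are many more facets, but they can be listed. We define *tree inequalities* and show that, with the triangle and pentagonal inequalities, they are exactly the facets of the cut polytope of a 4-tree (Theorem 3). We then give a necessary and sufficient condition for a tree inequality to define a facet for the complete graph (Theorem 4). Some of these facets are not Chvátal–Gomory cuts of the triangle inequalities, so the method of [5] cannot produce them.

The classification starts from the standard extended formulation for graphs of bounded treewidth [7]. What is special about treewidth four is that every block in the projection uses the extra variables with coefficients of equal magnitude.

Section 2 reviews the literature. Section 3 treats bicycle wheels and 2-circulants, Section 4 treats 4-trees, and Section 5 passes to the complete graph. Section 6 concludes.

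Throughout, $[P]$ is 1 if the statement $P$ holds and 0 otherwise. The *support* of an inequality is the graph formed by the edges with non-zero coefficient.

## 2. Literature review

### 2.1. The polytopes

For a graph $G=(V,E)$, the polytope $\mathrm{CUT}(G)$ is the convex hull of the incidence vectors $z\in\{0,1\}^E$ of cuts. We write $\mathrm{CUT}_n$ when $G=K_n$. A cut is given by a sign vector $s\in\{\pm1\}^V$, with $s_is_j=1-2z_{ij}$. The slack of a linear inequality is therefore a function

$$F(s)=w_0+\sum_{ij\in E}w_{ij}s_is_j ,$$

which we call a *quadratic on $G$*. We identify an inequality with its slack, and call the zeros of $F$ its *roots*.

The polytope is full-dimensional. So a non-zero $F\ge0$ defines a facet if and only if it spans an extreme ray of the cone of non-negative quadratics on $G$. Equivalently, every quadratic on $G$ that vanishes on the roots is a multiple of $F$. For complete graphs, adding nodes with zero coefficients does not affect whether an inequality defines a facet [3].

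### 2.2. Switching and the covariance map

*Switching* replaces some of the $s_i$ by $-s_i$. It maps facets to facets [1]. The *covariance map* [2,8] identifies the Boolean quadric polytope of a graph with the cut polytope of the graph obtained by adding a node adjacent to all others.

### 2.3. Valid inequalities and separation

For a cycle with nodes $1,\dots,r$ and signs $\sigma_i$ with product $-1$, the *cycle inequality* is

$$R_\sigma(s)=\sum_{i=1}^r(1-\sigma_is_is_{i+1})-2\ \ge 0. \tag{1}$$

For $r=3$ it is a *triangle* inequality. In a complete graph, the triangle inequalities imply all cycle inequalities. The only other facets of $\mathrm{CUT}_5$ are the *pentagonal* inequalities, which are the switchings of $(s_1+\dots+s_5)^2\ge1$ [3].

The *bicycle wheel* $BW_r$ consists of a cycle $1,\dots,r$, called the rim, and two adjacent hubs $a,b$ joined to every rim node. For odd $r$, the odd bicycle wheel inequality is

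$$r-1+\sum_{ij\in E(BW_r)}s_is_j\ \ge0. \tag{2}$$

The *2-circulant* $C_m^2$ has edges $\{i,i+1\}$ and $\{i,i+2\}$, with indices modulo $m$. For odd $m\ge5$, consider

$$\sum_{i=1}^{m-2}(-1)^iz_{i,i+1}-z_{m-1,m}-z_{m,1}-\sum_{i=1}^{m-3}z_{i,i+2}+\sum_{i=m-2}^{m}z_{i,i+2}\ \le0. \tag{3}$$

When $m\equiv1\pmod 4$, this is a switching of the inequality of Poljak and Turzík [4]. It is derived as a $\{0,\frac12\}$-cut in [5, Theorem 3 and Proposition 6], and that derivation applies unchanged to every odd $m\ge5$. Thus the class separated in [5] contains all switchings of (2) and (3). Other separation algorithms for these families appear in [9–11].

### 2.4. Known complete descriptions

We use the following two results.

**Proposition 1** (Barahona and Mahjoub [1]). *If $G$ has no $K_5$ minor, then $\mathrm{CUT}(G)$ is described by the bounds $0\le z\le1$ and the cycle inequalities of the chordless cycles. The bounds are redundant for edges that lie in a triangle.*

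**Proposition 2** (Barahona [12]). *If $G$ is the union of two graphs that meet in a clique with at most three nodes, then every facet of $\mathrm{CUT}(G)$ is supported on one of the two.*

Proposition 1 covers treewidth three. Its counterpart for the Boolean quadric polytope is Padberg's description for treewidth two [2]. Chimani et al. [13] treated graphs with no $K_{3,3}$ minor, which are clique-sums of planar graphs and copies of $K_5$. Deza and Dutour Sikirić [14,15] report facet enumerations for various symmetric graphs, including the join of $K_4$ with a stable set. Gupte et al. [16] singled out wheels and Halin graphs as the next cases to study in the Boolean quadric setting, and Harris and Kalinowski [17] treated even wheels with unit coefficients. To our knowledge, no complete description was known for all bicycle wheels, all 2-circulants or all 4-trees.

## 3. Two families of graphs

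### 3.1. Bicycle wheels

For signs $\varepsilon,\sigma_i,\tau_i$ with $\prod_i\sigma_i=-1$, consider the following quadratic on $BW_r$:

$$\sum_{i=1}^r(1-\sigma_is_is_{i+1})-(1+\varepsilon s_as_b)-\tfrac12(s_b-\varepsilon s_a)\sum_{i=1}^r\tau_i(s_i-\sigma_is_{i+1}). \tag{4}$$

**Theorem 1.** *For $r\ge3$, the polytope $\mathrm{CUT}(BW_r)$ is described by its cycle inequalities and the non-negativity of the quadratics (4). In the complete graph, each of the latter follows from triangle inequalities and at most one switched odd bicycle wheel inequality with hubs $a,b$.*

**Proof.** The triangle inequalities on $b,i,i+1$ have slacks

$$t_i(\sigma,\tau)=1-\sigma s_is_{i+1}-\tau s_b(s_i-\sigma s_{i+1})\qquad(\sigma,\tau=\pm1).$$

The function (4) equals $R_\sigma$ when $s_a=\varepsilon s_b$, and $\sum_it_i(\sigma_i,\tau_i)$ otherwise. So it is non-negative.

Let $F\ge0$ be a quadratic on $BW_r$, and let $F^\varepsilon$ be its restriction to $s_a=\varepsilon s_b$. This is a quadratic on a wheel, with the same rim coefficients as $F$. By Proposition 1, it is a non-negative combination of slacks $t_i$ and $R_\sigma$. Choose a combination that minimises the total weight $\mu_\varepsilon$ of the $R_\sigma$.

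Suppose that some $R_\sigma$ is used. Then no other slack in use has the opposite sign on a rim edge. Otherwise the sum of the two would be supported on the wheel minus that edge, and could be rewritten with triangles alone. Hence only one $R_\sigma$ is used, and $F$ has coefficient $-\sigma_iJ_i$ on the $i$th rim edge, with $J_i\ge\mu_\varepsilon$. In particular, $F$ determines $\sigma$.

Choose $\varepsilon$ with $\mu=\mu_\varepsilon-\mu_{-\varepsilon}\ge0$, and subtract $\mu_{-\varepsilon}R_\sigma$ from $F$. Now $F^{-\varepsilon}$ uses only triangles. If $\mu>0$, then for each $i$ it gives total weight at least $\mu$ to the two slacks $t_i(\sigma_i,\pm1)$. We can therefore subtract functions (4) of total weight $\mu$, after which both restrictions use only triangles.

For each $i$, let $F_i$ be the function of $s_a,s_b,s_i,s_{i+1}$ whose two restrictions are the remaining $t_i$ terms. These restrictions have the same coefficient of $s_is_{i+1}$. So $F_i$ has no quartic term, and is a non-negative quadratic on $K_4$. By Proposition 1 it is a combination of triangle slacks. What remains of $F$ is $\sum_iF_i$, which proves the first claim.

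For the second claim, the last sum in (4) equals $2\sum_{i\in D}\tau_is_i$, where $D=\{i:\tau_i=-\sigma_{i-1}\tau_{i-1}\}$. The size of $D$ is odd, because $\prod\sigma_i=-1$. If $i,j$ are cyclically consecutive in $D$, then $\sigma_i\cdots\sigma_{j-1}=-\tau_i\tau_j$. The triangle inequalities therefore imply

$$\sum_{l=i}^{j-1}(1-\sigma_ls_ls_{l+1})\ \ge\ 1+\tau_i\tau_js_is_j .$$

Substituting these bounds in (4) gives the left-hand side of (2) for the rim $D$, in the variables $\tau_is_i$, $\varepsilon s_a$ and $-s_b$. If $|D|=1$, it gives a triangle slack instead. □

### 3.2. Squares of odd cycles

**Theorem 2.** *For odd $m\ge5$, the polytope $\mathrm{CUT}(C_m^2)$ is described by its cycle inequalities and the inequalities obtained from (3) by switching and by rotating the labels.*

**Proof.** Put $\chi_i=z_{i,i+1}$. Cuts correspond to the vectors $\chi\in\{0,1\}^m$ of even weight, and $z_{i,i+2}=\chi_i\oplus\chi_{i+1}$, where $\oplus$ is addition modulo 2. Let $F$ define a facet and not be a cycle inequality. View it as a function on all of $\{0,1\}^m$. We begin with three observations.

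(i) Every edge $\{i,i+2\}$ has a non-zero coefficient, because deleting such an edge leaves a planar graph. Indeed, the square of the path $1,\dots,m$ is a strip of triangles, and the edges $\{1,m\}$ and $\{1,m-1\}$ can be drawn outside it.

(ii) Each pair $(\chi_i,\chi_{i+1})$ takes all four values on the roots. Otherwise all roots would satisfy a triangle inequality at equality.

(iii) $F$ is negative at some vector of odd weight. Otherwise it would be valid for a wheel whose spokes carry the $\chi_i$ and whose rim edges carry the $\chi_i\oplus\chi_{i+1}$. The chordless cycles of that wheel correspond to cycles of $C_m^2$, so Proposition 1 would apply.

Let $\chi^*$ minimise $F$, and scale so that $F(\chi^*)=-1$. Write

$$\Phi(\psi)=F(\chi^*\oplus\psi)+1=\sum_iu_i\psi_i+\sum_iv_i(\psi_i\oplus\psi_{i+1}).$$

Then $\Phi\ge0$ everywhere, and $\Phi\ge1$ on vectors of odd weight. Extend $u,v$ periodically. Put $W=u_1+\dots+u_m$ and, for $i<j$,

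$$c(i,j)=v_i+u_{i+1}+\dots+u_j+v_j .$$

Let $\pi(k)\in\{0,1\}$ be the parity of $k$. Since $\Phi$ is additive over the maximal cyclic runs of ones in $\psi$, the conditions on $\Phi$ are equivalent to

$$W\ge1,\qquad c(i,j)\ge\pi(j-i)\quad(0<j-i<m). \tag{5}$$

As $F$ defines a facet, the equations $\Phi=1$ at the roots determine $(u,v)$. So $(u,v)$ is a vertex of (5).

*Case 1: $c(i,i+m)<1$ for some $i$.* Rotate so that $i=0$. Then $W+2v_0<1$, so $v_0<0$. For $i<0<j$ we have $c(i,j)=c(i,0)+c(0,j)-2v_0$, so no such constraint is tight. For $0<i,j<m$, put

$$\alpha_j=c(0,j)-\pi(j)\ge0,\qquad \beta_i=c(i,m)-\pi(m-i)\ge0,\qquad \delta=c(0,m)+1<2 .$$

For $0<i<j<m$, the identity $c(i,j)=c(0,j)+c(i,m)-c(0,m)$ gives

$$c(i,j)-\pi(j-i)=\alpha_j+\beta_i-\delta+\kappa ,$$

where $\kappa=0$ if $i$ is odd and $j$ is even, and $\kappa=2$ otherwise. The constraints with $\kappa=2$ are not tight. Every tight constraint therefore holds at equality at any point with $\alpha=\beta=0$, $\delta=0$ and $W=1$. One such point is

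$$u_i=(-1)^{i+1}\ \ (1\le i\le m),\qquad v_i=1\ \ (0<i<m),\qquad v_0=-1,$$

so this is our vertex. If $\chi^*$ is the unit vector in position $m-1$, then $\Phi\ge1$ is (3). Any other $\chi^*$ of odd weight gives a switching of it.

*Case 2: $c(i,i+m)\ge1$ for all $i$.* Then $c(i,j)\ge\pi(j-i)$ for all $i<j$. Note that every maximal run of a root, other than the whole cycle, gives a tight pair in (5). We use the identity

$$c(h,j)=c(h,i)+c(i,j)-2v_i\qquad(h<i<j). \tag{6}$$

By (ii), some root has $\psi_i=\psi_{i+1}=1$. If it is the all-ones vector, then $W=1$, and $W+2v_i\ge1$ gives $v_i\ge0$. Otherwise there is a tight pair $(h,j)$ with $h<i<j$, and (6) gives $v_i\ge0$. By (i), $v_i>0$.

By (ii) again, for each $i$ there are tight pairs $(h,i)$ and $(i,j)$. Since $v_i>0$, (6) forces both to have odd length. Now take tight pairs $(h,i+1)$ and $(i,j)$ of odd length. Then $j-h$ is odd and $c(i,i+1)+c(h,j)=2$, so $c(i,i+1)=1$.

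Thus $u_i=1-v_{i-1}-v_i$ for all $i$. The conditions $c(i,i+3)\ge1$ and $W\ge1$ become

$$v_{i+1}+v_{i+2}\le1,\qquad \sum_iv_i\le(m-1)/2 .$$

By Edmonds' theorem [18], $v$ is a convex combination of matchings of the $m$-cycle. When $v$ is a matching, $u$ marks the uncovered positions, and $\Phi\ge1$ is a cycle inequality. So $F$ is implied by cycle inequalities, a contradiction. □

**Corollary 1.** *Suppose that $z$, indexed by the edges of $K_n$, satisfies the triangle inequalities and the inequalities separated in [5]. Then its restriction to any bicycle wheel or square of an odd cycle in $K_n$ lies in the cut polytope of that subgraph.*

**Corollary 2.** *If the support of a facet of $\mathrm{CUT}_n$ has no octahedron minor, then the facet is a triangle inequality or, up to switching and relabelling, an inequality (3).*

**Proof.** Unless the facet is a triangle inequality, its support is 4-connected, by Propositions 1 and 2. Maharry [19] proved that every 4-connected graph with no octahedron minor is the square of an odd cycle. Now apply Theorem 2. □

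## 4. The cut polytope of a 4-tree

A *4-tree* is built from $K_5$ by repeatedly adding a node joined to a 4-clique. A graph has treewidth at most four exactly when it is a subgraph of a 4-tree. We call the 5-cliques of a 4-tree *bags* and its 4-cliques *tetrads*. The incidence graph of bags and tetrads is a tree, in which those containing a given node form a subtree.

### 4.1. Five building blocks

A function $g$ of the signs on a bag is *even* if $g(-s)=g(s)$. It is then a quadratic plus one quartic monomial for each of the five tetrads in the bag. Its *charge* on a tetrad $S$ is eight times the coefficient of $\prod_{i\in S}s_i$.

A *block* is any function obtained by switching and relabelling from one in the table below. Here $\mathrm{maj}=\frac12(s_1+s_2+s_3-s_1s_2s_3)$ is the majority of $s_1,s_2,s_3$.

| Block | $g$ | $8g$ without quartic terms | Non-zero charges |
|---|---|---|---|
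| star | $\max\{0,-\frac12s_5(s_1+\dots+s_4)\}$ | $3+\sum_{i<j\le4}s_is_j-2s_5(s_1+\dots+s_4)$ | $-1$ on 1234 |
| majority | $[s_4=s_5=\mathrm{maj}]$ | $2+2s_4s_5+(s_4+s_5)(s_1+s_2+s_3)$ | $-1$ on 1234, 1235 |
| parity | $\frac12[s_4=s_5=s_1s_2s_3]$ | $1+s_4s_5$ | $+1$ on 1234, 1235 |
| product | $[s_1=s_2=s_3]\,[s_4=s_5]$ | $1+s_1s_2+s_1s_3+s_2s_3+s_4s_5$ | $+1$ on 1245, 1345, 2345 |
| point | $2\,[s_1=\dots=s_5]$ | $1+\sum_{i<j}s_is_j$ | $+1$ on all five |

The product block is a lift-and-project product, of the kind behind [10]. The star is an instance of the familiar device of expressing a higher-degree term by minimising over an auxiliary variable [20].

**Definition 1.** A *stack* is a 4-tree with at least two bags in which every tetrad lies in at most two bags. Its bags form a tree, two being adjacent if they share a tetrad. Place a block $g_B$ on each bag $B$ so that:

- each block charges exactly the shared tetrads of its bag;
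- the two charges on each shared tetrad are opposite.

Then $F=\sum_Bg_B$ is a non-negative quadratic, and we call $F\ge0$ a *tree inequality*.

A stack carries tree inequalities exactly when each bag has 1, 2, 3 or 5 neighbours. The signs of the charges can be arranged by switching the blocks one at a time, working outwards from any bag.

Call a non-zero even function $g\ge0$ on a bag *rigid* if its multiples are the only even functions that vanish wherever $g$ does and have zero charge wherever $g$ does.

**Lemma 1.** *The rigid functions that have a non-zero charge and depend on all five variables are exactly the positive multiples of blocks.*

**Proof.** Each pair $\pm s$ has one representative $e$ with $e_1\cdots e_5=1$. The charge of $g$ on the tetrad omitting $i$ is $\frac12\sum_eg(e)e_i$. Let $J$ be the set of $i$ for which this is zero. Project onto $J$ the representatives with $g(e)>0$, keeping repetitions. Rigidity says that these projections have only one linear dependency up to scale, namely the positive one given by $g$.

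If $J=\emptyset$, there is a single representative, and we have a point block.

Let $1\le|J|\le3$, and suppose first that two projections are parallel. Then there are no others, and the two are opposite and of equal weight. The two representatives agree outside $J$, because the charges there are non-zero. They have the same product, so $|J|=2$. This is a product block.

If no two projections are parallel, a dependency requires $|J|=3$, say $J=\{1,2,3\}$, and all four directions in $\{\pm1\}^3$. A positive dependency then consists of the four vectors with a common product, equally weighted. So $e_4e_5$ is constant. After switching, $g$ is a multiple of $[s_4=s_5=f(s_1,s_2,s_3)]$, where $f$ is sign-valued and $f(-s)=-f(s)$. There are sixteen such $f$: six of the form $\pm s_i$, eight switchings of $\mathrm{maj}$, and $\pm s_1s_2s_3$. The first six give no charge. The others give majority and parity blocks.

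Finally, let $J=\{1,2,3,4\}$. Then $g=h-s_5\ell$, where $h$ depends only on $s_1,\dots,s_4$ and $\ell=\sum_{i\le4}w_is_i\ne0$. Both terms of

$$g=(|\ell|-s_5\ell)+(h-|\ell|)$$

are non-negative, so rigidity gives $h=|\ell|$.

Switch and relabel so that $w_1\ge\dots\ge w_4\ge0$. Up to negation, the only values of $\ell$ whose signs are not yet fixed are $w_1-w_2-w_3\pm w_4$. These signs split the cone of such $w$ into three cones, on each of which $g$ is linear in $w$. Their generators are

$$(1,0,0,0),\ (1,1,0,0),\ (1,1,1,0),\ (2,1,1,0),\ (3,1,1,1),\ (1,1,1,1).$$

By rigidity, $w$ is a multiple of one of them. The first four give no charge, since $s_4$ is absent. Neither does the fifth, for which $|\ell|=s_1\ell$. The last gives a star.

Conversely, the dependency is unique in each configuration found for $|J|\le3$. For the star, the projections are $(-1,-1,-1,-1)$ and the four permutations of $(-1,1,1,1)$, which have rank four. So all blocks are rigid. □

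A *pattern* on a node set is a sign vector up to negation, so a tetrad has eight. Let a block $g$ charge the tetrad $S$, and let $u$ be the fifth node of its bag. A pattern on $S$ is *free* for $g$ if both values of $s_u$ give zeros of $g$.

**Lemma 2.** *With this notation:*

(a) *Every sign vector on $S$ extends to a zero of $g$.*

(b) *The star, majority, parity, product and point blocks have 3, 4, 4, 6 and 7 free patterns, respectively. The free patterns of a star share the same value of $\prod_{i\in S}s_i$.*

(c) *For any set of at most four non-free patterns, there is a linear form $\ell$ in the variables of $S$ such that $s_u=\ell$ at every zero of $g$ having one of those patterns.*

**Proof.** For a block other than a star, there is a node $u'\in S$ such that $s_us_{u'}$ is constant where $g>0$. Giving $s_us_{u'}$ the opposite value proves (a) and (c). The counts in (b) are read from the table.

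For the star in the table, the free patterns are the three even splits of $S$. For the other five, $s_5$ must agree with the majority. If the given set omits the unanimous pattern, take $\ell=\frac12(s_1+\dots+s_4)$. If it omits the pattern in which node $d$ alone dissents, take $\ell=s_d$. □

By part (a), a common zero of the blocks on a connected set of bags of a stack always extends to a root. So does any sign vector on a shared tetrad.

### 4.2. The complete description

**Theorem 3.** *Let $G$ be a 4-tree. The facets of $\mathrm{CUT}(G)$ are defined precisely by the triangle inequalities of its triangles, the pentagonal inequalities of its bags, and the tree inequalities of the stacks contained in $G$.*

**Proof.** *Every facet is on the list.* We first note that a non-negative sum $F$ of even functions on bags is a sum of non-negative even functions on bags. Let $v$ be the last node added to $G$, and let $B$ be its bag. Write $F=F_B+F'$, where $F_B$ is the term on $B$, and put $p=\min_{s_v}F_B$. Then $F_B-p\ge0$, and induction applies to $F'+p$.

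Call a family $(g_B)$ of even functions *balanced* if the charges on each tetrad sum to zero, that is, if $\sum_Bg_B$ is a quadratic. Let $F$ define a facet. Represent it by a non-negative balanced family with as few non-zero members as possible. Decompose this family into extreme rays of the cone of non-negative balanced families. Each ray sums to a positive multiple of $F$, so we may assume that $(g_B)$ is itself extreme. This means:

(∗) Every balanced family $(h_B)$, with $h_B$ vanishing wherever $g_B$ does, is a multiple of $(g_B)$.

If only one $g_B$ is non-zero, then $F$ defines a facet of $\mathrm{CUT}_5$, and we are done. Otherwise, consider the forest that joins each bag with $g_B\ne0$ to the tetrads that it charges. Property (∗) has three consequences.

1. The forest is connected, since each component is balanced.
2. Each of its tetrads has degree two. Otherwise we could keep just two branches at that tetrad, scaled so that their charges cancel.
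3. Each non-zero $g_B$ is rigid. Indeed, let $h$ vanish wherever $g_B$ does and have zero charge wherever $g_B$ does. Replace $g_B$ by $h$, and rescale each branch at $B$ to restore balance. Then (∗) shows that $h$ is a multiple of $g_B$.

The full incidence graph is a tree. So, by the first two statements, the bags with $g_B\neq0$ form a stack, and each $g_B$ charges exactly its shared tetrads. Each also depends on all five variables, since otherwise it could be absorbed into a neighbour. By Lemma 1, each is a positive multiple of a block. All non-zero charges of blocks are $\pm1$, so the multipliers are equal. Hence $F$ is a multiple of a tree inequality.

*Every inequality on the list defines a facet.* This is known for triangle and pentagonal inequalities. Let $F=\sum_Bg_B$ be a tree inequality on a stack $H$.

We claim that any sum $Q$ of even bag functions that vanishes on the common zeros of the $g_B$ can be written as $\sum_Bh_B$, with $h_B$ even and vanishing wherever $g_B$ does. We prove this by induction for every connected set of bags, the case of one bag being trivial.

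Take a leaf $B$ of the set, attached along the tetrad $S$, and write $Q=Q_B+Q'$ as above. Every sign vector on $S$ extends to a common zero of the other blocks. So $Q_B$ takes equal values on the two extensions of a free pattern. There is therefore an even function $p$ on $S$ that agrees with $Q_B$ on the zeros of $g_B$. Put $h_B=Q_B-p$. By Lemma 2(a), $Q'+p$ vanishes on the common zeros of the other blocks, and the claim follows.

Now let $Q$ be a quadratic on $H$ that vanishes on the roots. The family $(h_B)$ is then balanced, so $h_B$ has no charge on unshared tetrads. By rigidity $h_B$ is a multiple of $g_B$, and by balance the multipliers agree. Thus $F$ defines a facet of $\mathrm{CUT}(H)$.

Finally, $G$ is obtained from $H$ by adding nodes joined to tetrads. Suppose that we add $v$, and that the quadratic $Q'+s_v\ell$ vanishes on the roots, where $\ell$ is a linear form on a tetrad and $Q'$ does not involve $v$. Then $Q'$ and $\ell^2$ both vanish on the roots, so both are multiples of $F$. But $F$ depends on all five variables of any star, so $\ell=0$. □

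As a check, let $G$ be the join of $K_4$ with $k$ independent nodes. Its tree inequalities consist of two stars. A bag carries sixteen stars on the common tetrad, eight of each charge. We obtain $128\binom k2$ inequalities, which agrees with the count in [15].

### 4.3. Separation

**Corollary 3.** *Given an $n$-node 4-tree $G$ and an order in which it is built, the separation problem for $\mathrm{CUT}(G)$ can be solved with $\mathcal O(n)$ arithmetic operations.*

**Proof.** The triangle and pentagonal inequalities can be enumerated. Give each block the value of its quadratic part at the point to be separated. The slack of a tree inequality is the sum of these values.

Root the incidence tree at a bag. For every other bag $B$ and each sign $c$, compute the least value of a partial tree inequality with top bag $B$, whose only uncancelled charge is $c$ on the parent tetrad. At each tetrad, store the two best child bags for each sign. A bag carries a bounded number of blocks, so one pass from the leaves takes linear time. The top of a complete tree inequality is either a bag whose charged tetrads are all children, or a tetrad with two distinct child bags of opposite charge. Both cases can be read from the stored values. □

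## 5. To the complete graph

### 5.1. Which tree inequalities remain facets

Fix a tree inequality. Let $B_1,\dots,B_k$, with $k\ge2$, be a path in its tree of bags, and put $S_j=B_j\cap B_{j+1}$. Call the path *open* if there is a sign vector on $S_1\cup\dots\cup S_{k-1}$ such that:

- it is a zero of the blocks on $B_2,\dots,B_{k-1}$;
- its pattern on $S_1$ is free for the block on $B_1$;
- its pattern on $S_{k-1}$ is free for the block on $B_k$.

Openness can be tested in $\mathcal O(k)$ time, by passing a subset of the eight patterns along the path.

**Theorem 4.** *Let $n\ge5$. The facets of $\mathrm{CUT}_n$ whose support has treewidth at most four are defined precisely by the triangle inequalities, the pentagonal inequalities, and the tree inequalities all of whose paths are open.*

**Proof.** Such a facet is also a facet for a 4-tree containing its support, so it is on the list in Theorem 3. It remains to decide when a tree inequality $F$ on a stack $H$ defines a facet of $\mathrm{CUT}_n$. We may assume that $H$ has $n$ nodes.

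A path determines two nodes $u\in B_1\setminus S_1$ and $v\in B_k\setminus S_{k-1}$, which are not adjacent in $H$. Every non-adjacent pair arises in this way from exactly one path.

*Sufficiency.* Suppose that all paths are open. Let $Q$ be a quadratic on $K_n$, with coefficients $q_{ij}$, that vanishes on the roots. By Theorem 3, it suffices to show that $Q$ is supported on $H$. If it is not, choose a non-adjacent pair $u,v$ with $q_{uv}\ne0$ whose path is longest.

Fix a sign vector showing that this path is open. All four choices of $(s_u,s_v)$ give zeros of the blocks on the path. Extend them to four roots as follows. On the branches attached to $B_1$, let the extension depend only on $s_u$. On those attached to $B_k$, let it depend only on $s_v$. On all other branches, keep it fixed.

The alternating sum of $Q$ over these four roots is zero. It involves only coefficients $q_{ij}$ for which $s_i$ varies with $s_u$ and $s_j$ varies with $s_v$. Any such pair other than $u,v$ is non-adjacent and has a longer path, so its coefficient is zero. The sum is therefore $\pm4q_{uv}$, a contradiction.

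*Necessity.* Take a shortest path that is not open. We construct sets $X$ and $Y$ of patterns, on $S_1$ and $S_{k-1}$ respectively, with three properties:

- they contain the free patterns of the respective end blocks;
- each has at least four members;
- no root has its pattern on $S_1$ in $X$ and its pattern on $S_{k-1}$ in $Y$.

If $k=2$, the two sets of free patterns are disjoint. By Lemma 2(b), each has three or four members. Extend them to a partition of the eight patterns into two sets of four.

If $k\ge3$, the path $B_1,B_2$ is open, so some pattern $x$ on $S_1$ is free for both of its blocks. Let $w$ be the node of $S_1\setminus S_2$, and let $x'$ be $x$ with the sign at $w$ changed. Let $X$ consist of $x'$ and the free patterns of the block on $B_1$. Then $|X|\ge4$ by Lemma 2(b), because $x$ and $x'$ have opposite products. Define $Y$ symmetrically.

Suppose that a root had patterns in both $X$ and $Y$, and restrict it to $S_1\cup\dots\cup S_{k-1}$. If its pattern on $S_1$ is $x'$, change the sign at $w$. The block on $B_2$ still vanishes, since $x$ is free for it, and $w$ lies in none of $B_3,\dots,B_k$. Do the same at the other end. The result shows that the path is open, a contradiction.

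The complements of $X$ and $Y$ each consist of at most four non-free patterns. Lemma 2(c) gives linear forms $\ell$ on $S_1$ and $\ell'$ on $S_{k-1}$ such that

$$(s_u-\ell)(s_v-\ell')$$

vanishes on every root. This quadratic has coefficient 1 on $s_us_v$, whereas $F$ has coefficient 0. So $F$ does not define a facet of $\mathrm{CUT}_n$. □

Theorem 4 covers the odd bicycle wheel and 2-circulant facets. It also covers the parachute facets [3], whose supports become paths when three nodes are deleted. Summing the third column of the table gives a bound on all coefficients.

**Corollary 4.** *Suppose that the support of a facet of $\mathrm{CUT}_n$ has $m\ge5$ nodes and treewidth at most four. Then the facet can be written with integer edge coefficients whose absolute values sum to at most $14(m-4)$.*

### 5.2. Facets beyond $\{0,\frac12\}$-cuts

**Corollary 5.** *Every tree inequality made of stars and at least one point block, and no other blocks, defines a facet of $\mathrm{CUT}_n$.*

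**Proof.** A path with two bags contains a point block, and is open because $7+3>8$. In a longer path, all inner blocks are point blocks.

Call a set of patterns on a tetrad *rich* if it induces at least three patterns on each triple. The free patterns of a star or point block form a rich set, as do any five patterns. Now pass a rich set through a point block. Three patterns on the common triple have six extensions to the next tetrad, and the block excludes at most one. The new set is therefore rich, and contains at least two patterns of each product. At the end of the path it meets the free patterns of the last block, which include three of the four patterns of one product. □

**Example.** Put the point block of the table on nodes $1,\dots,5$. On the tetrad omitting $i$, put an unswitched star with fifth node $i'$. We obtain the following facet of $\mathrm{CUT}_{10}$:

$$F=2-\sum_{1\le i<j\le5}z_{ij}+\frac12\sum_{i\ne j}z_{i'j}\ \ge0 .$$

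Let $z^*$ equal $2/3$ on the pairs within $\{1,\dots,5\}$, and $1/3$ elsewhere. This point satisfies all triangle inequalities, and $F(z^*)=-4/3$.

Now $F$ takes the value 1 at some cut. So any inequality that defines this facet, and has integer data in Boolean quadric coordinates, has slack $\lambda F$ for a positive integer $\lambda$. It is therefore violated at $z^*$ by more than 1. It follows that this facet is not a Chvátal–Gomory cut of the triangle inequalities in those coordinates. In particular, it is not among the inequalities separated in [5].

### 5.3. The Boolean quadric polytope

Adding a node adjacent to all others turns a wheel into a bicycle wheel, and a 3-tree with at least four nodes into a 4-tree. Under the covariance map, Theorem 1 therefore describes the Boolean quadric polytope of every wheel, and Theorem 3 lists all facets for every such 3-tree. Likewise, Theorem 4 covers every facet of the Boolean quadric polytope of a complete graph whose product terms form a graph of treewidth at most three.

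## 6. Conclusion

Together with the triangle inequalities, the inequalities separated by Letchford and Sørensen are sufficient on bicycle wheels and squares of odd cycles, but not on all graphs of treewidth four. At that treewidth, every facet of $\mathrm{CUT}_n$ other than a triangle or pentagonal inequality is a sum of equally weighted blocks, and a test on paths decides which sums are facets.

Two questions remain. First, for a proper subgraph of a 4-tree, Theorem 3 describes the cut polytope only as a projection. Section 3 gives explicit descriptions for two families, and it would be useful to have them for others. Second, at treewidth five a separating clique carries five quartic terms rather than one, and our gluing argument does not apply. We do not know whether a finite list of blocks suffices there.
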